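\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{On the Stable Orbits of Integrate-and-Fire Networks with a Vanishing Time Step.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the conductance based Integrate-and-Fire networks of Cessac and Vi\'eville, spikes occur at multiples of a time step $\delta$, and every periodic orbit which avoids the threshold value is stable. We ask which periodic orbits of the continuous time network reappear among these stable orbits as $\delta\to0$, and how many times. We consider orbits which cross the threshold transversally and have no non trivial Floquet multiplier equal to $1$. If the inter-spike intervals of such an orbit are rationally independent, the number of its stable discrete time copies has an explicit limit law for a small random $\delta$, \textit{whether the orbit is stable or not}. For $\alpha$ profiles the mean is $\det(1-D)/|\det(1-P)|$, where $D$ is the contraction of the discrete time model and $P$ is the linearized return map of the continuous one. We also obtain the law of the distance of the copies to the threshold. Rational independence holds almost surely, jointly for all such orbits, after an arbitrarily small random perturbation of all synaptic profiles. Distinct orbits are then copied independently. With unperturbed profiles, and for all but countably many values of a bias current, any finitely many such orbits are copied together for a positive proportion of the time steps. Finally, we construct an open set of networks with compactly supported profiles in which, almost surely, copies of unstable orbits make the number of stable orbits tend to infinity in probability as $\delta\to0$.
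\end{abstract}

An Integrate-and-Fire (IF) network can be run in two ways. In continuous time, a neuron fires at the instant when its potential reaches the threshold. With a clock, the threshold is tested only at multiples of a time step $\delta$. \citet{CV} proposed the second way as a model in its own right, reflecting the finite precision of spike times. Extending \citet{C08} to conductance based synapses, they showed that the clocked dynamics is locally contracting. They described its asymptotic regime, made of finitely many stable periodic orbits, when an order parameter $d(\Omega,\mathcal S)$, the distance of the attractors to the threshold, is positive. This description holds for every $\delta>0$, and they suggest in their section 2.6 that it therefore controls the continuous time model too, away from the ``edge of chaos'' $d(\Omega,\mathcal S)=0$.

Continuous time IF networks, however, have unstable periodic orbits \citep{vV,BC}, and the Lyapunov exponent of \citet{Co}, which takes shifts of the spike times into account, need not be negative. The clock erases small shifts, and the instability with them. This raises a simple question. \textit{As $\delta\to0$, which periodic orbits of the continuous time network are found among the stable orbits of the clocked one, and how many times?}

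Earlier work on time steps in IF networks addresses accuracy. \citet{H} showed numerically that the step can distort synchrony, \citet{ST} designed higher order schemes, and \citet{Dou} proved finite horizon error bounds for noisy current based networks. These works do not count attractors. The closest results that we know concern maps rounded to a spatial lattice. \citet{B94,B97} found that round-off can stabilize unstable cycles and multiply periods, and he measured such events by the proportion of mesh sizes for which they occur. \citet{VKD} developed a frequency theory of rounding errors under non resonance assumptions. We borrow from these authors the idea of averaging over the mesh and applying equidistribution. For the long orbits of rounded maps, which we do not study, see \citet{La} and \citet{Gu}.

A clocked network is not a lattice map, since its potentials and conductances are never rounded and its synapses remember the whole past. This changes the answer. The familiar weight $1/|\det(1-P)|$ of periodic orbit theory is replaced, for a non resonant orbit $\Gamma$ and $\alpha$ profiles, by:
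$$\mbox{mean number of stable copies of }\Gamma=\frac{\det(1-D)}{|\det(1-P)|}.$$
The numerator comes from the contraction found by Cessac and Vi\'eville, and the denominator from the linearization used by Coombes. The arithmetic assumption is a real issue, because a network has few parameters, and each of them acts on all the spikes of a neuron at once. We prove that it holds almost surely when the synaptic profiles are slightly random, and we obtain a weaker conclusion without it.

Section \ref{Sframe} defines the two models and the weight of an orbit. Section \ref{Sth} gives the limit law and deals with resonances. Section \ref{Sex} applies the results to a single neuron and to a chaotic network. Section \ref{Sdisc} discusses their scope. The two longer proofs are in the appendix.

\section{General framework.}\label{Sframe}

\subsection{Continuous time and clocked networks.}

There are $N$ neurons, with reset potential $0$, threshold $\theta>0$, constant currents $I_k$ and reversal potentials $E^-<\theta<E^+$. A \textit{raster plot} is a list of spikes, spike $a$ being emitted by neuron $k_a$ at time $t_a$. Between its spikes neuron $k$ obeys:
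\begin{equation}\label{ode}
\frac{dV_k}{dt}+g_kV_k=i_k,
\end{equation}
where:
$$g_k(t)=\frac1{\tau_L}+\sum_{b,\pm}\alpha^\pm_{kk_b}(t-t_b),\qquad
i_k(t)=I_k+\sum_{b,\pm}E^\pm\alpha^\pm_{kk_b}(t-t_b).$$
The \textit{profiles} $\alpha^\pm_{kj}$ are non negative, vanish for $t\le0$ and are $C^2$ on $[0,\infty)$. For some fixed $\kappa>0$ they have a finite norm $\|\alpha\|=\sup_{t\ge0}e^{\kappa t}(|\alpha|+|\alpha'|+|\alpha''|)$. The main example is that of \textit{$\alpha$ profiles}:
\begin{equation}\label{alpha}
\alpha^\pm_{kj}(t)=G^\pm_{kj}\,\frac{t}{\tau^\pm}\,e^{-t/\tau^\pm},\qquad t\ge0,\quad G^\pm_{kj}\ge0.
\end{equation}

In the \textit{continuous time network}, neuron $k$ fires and is reset as soon as $V_k=\theta$. In the \textit{clocked network}, it fires and is reset at the times $t\in\delta\Z$ at which $V_k(t)\ge\theta$. We always write $V_k(t)$ for the value before reset. Integrating (\ref{ode}) over one step gives the model of \citet{CV}, with their reset ``alternative II'':
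$$V_k(t+\delta)=e^{-\int_t^{t+\delta}g_k}\,1_{\{V_k(t)<\theta\}}V_k(t)+\int_t^{t+\delta}i_k(s)\,e^{-\int_s^{t+\delta}g_k}\,ds.$$

In both models a periodic orbit means a periodic solution defined for all times, so that it carries its own past. Orbits which differ by a time translation are identified. The order parameter of a clocked periodic orbit is:
$$d=\min_k\min_{t\in\delta\Z}|V_k(t)-\theta|.$$
We call the orbit \textit{stable} if $d>0$. This is justified by the contraction argument of \citet{CV}. Take potentials within $d/2$ of those of the orbit at time $0$, and a past raster plot which agrees with that of the orbit on $[-t_0,0)$. As long as the raster plots agree, the difference of potentials is damped at rate at least $1/\tau_L$ and forced by a term $O(e^{-\kappa(t+t_0)})$. For large $t_0$ it stays below $d$. Hence the raster plots agree forever and the difference tends to $0$.

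\subsection{Threshold equations.}

Let $\Gamma$ be a periodic orbit of the continuous time network, with least period $T$ and $n\ge1$ spikes per period. Number its spikes by $a\in\Z$ in chronological order, with $t_1=0\le t_2\le\dots\le t_n<T$, $t_{a+n}=t_a+T$ and $k_{a+n}=k_a$. Call $a^-$ and $a^+$ the previous and the next spike of neuron $k_a$. We assume that the crossings are \textit{transversal}:
$$v_a=i_{k_a}(t_a)-\theta g_{k_a}(t_a)>0.$$
The raster plot of $\Gamma$ has coordinates $x=(T,t_2,\dots,t_n)\in\R^n$.

Each $y$ near $x$ describes another periodic raster plot with the same labels $k_a$. Impose its spikes and resets, whatever the potentials are, and call $V^y$ the resulting periodic solution of (\ref{ode}). Set:
\begin{equation}\label{F}
F_a(y)=V^y_{k_a}(t_a)-\theta=\int_{t_{a^-}}^{t_a}i_{k_a}(s)\,e^{-\int_s^{t_a}g_{k_a}}ds-\theta,\qquad a=1\dots n,
\end{equation}
where the spike times are those of $y$. Thus $F(x)=0$. The profiles are Lipschitz on $\R$, and their derivatives are continuous off $0$ and decay exponentially. By dominated convergence $F$ is $C^1$, jointly in $y$, the currents and the profiles.

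\subsection{The weight of an orbit.}

View the integral in (\ref{F}) as a function of all the spike times, and set $L_{ab}=v_a^{-1}\partial F_a/\partial t_b$ along $\Gamma$, for $a,b\in\Z$. Then $L_{aa}=1$, and $L_{ab}=0$ for $b>a$. This holds also for simultaneous spikes, because $\alpha(0)=0$. Moreover $|L_{ab}|\le Ce^{-\kappa(t_a-t_b)}$, and $\sum_bL_{ab}=0$ by translation invariance. Infinitesimal shifts $u_b$ of the spike times evolve according to $\sum_bL_{ab}u_b=0$. As in the stability analysis of \citet{vV} and \citet{BC}, we define, for $|z|<e^{\kappa T}$:
$$H(z)=\Big(\sum_{l\ge0}L_{a,b-ln}\,z^l\Big)_{a,b=1}^n,\qquad \zeta(z)=\det H(z).$$
The zeros of $\zeta$ are the inverse Floquet multipliers, since they correspond to solutions with $u_{b+n}=u_b/z$. We have $\zeta(0)=1$. We also have $H(1)\one=0$, where $\one=(1,\dots,1)$, which gives the trivial zero $\zeta(1)=0$.

\begin{definition}
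A transversal periodic orbit $\Gamma$ is \emph{regular} if $\zeta'(1)\ne0$. Its \emph{weight} is then $W(\Gamma)=1/|\zeta'(1)|$. It is \emph{unstable} if $\zeta$ has a zero in $|z|<1$.
\end{definition}

\begin{definition}
A \emph{copy} of a regular orbit $\Gamma$ is a periodic orbit of the clocked network whose raster plot has the labels of $\Gamma$ and coordinates $y\in\delta\Z^n$ in a small fixed neighborhood of $x$. For $\sigma\ge0$ we call $\nu_\Gamma(\delta,\sigma)$ the number of copies with $d>\sigma\delta$.
\end{definition}

The choice of the neighborhood does not matter for small $\delta$ (proposition \ref{Plat}). The number of stable copies is $\nu_\Gamma(\delta,0)$.

\begin{definition}
A finite family of periodic orbits is \emph{non resonant} if the coordinates of their vectors $x$, taken all together, are linearly independent over $\Q$.
\end{definition}

Equivalently, the intervals $t_{a+1}-t_a$, taken over one period of each orbit, are independent over $\Q$.

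\section{Theoretical analysis of the limit $\delta\to0$.}\label{Sth}

\subsection{The general picture.}

\textbf{Lateness.} A clocked spike comes after the threshold crossing, by a fraction $e_a\in[0,1)$ of a step. A copy is therefore a lattice raster plot which solves the threshold equations up to an error lying in a cube. Nothing in this condition involves the stability of $\Gamma$.

\textbf{Counting.} At scale $\delta$ the equations are linear, and copies are the lattice points of a parallelepiped. Its volume is the weight. Its position is $x/\delta$ modulo $\Z^n$, which oscillates as $\delta\to0$.

\textbf{Averaging.} We therefore draw $\delta$ uniformly in $(0,\delta_0)$ and let $\delta_0\to0$. The limit (resp.\ lower limit) of the probability of a set of time steps is called its \textit{density} (resp.\ \textit{lower density}).

\subsection{Two linearizations.}

Let $A$ be the $n\times n$ matrix with entries $v_a^{-1}\partial F_a/\partial y_b$ at $y=x$.

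With the profiles (\ref{alpha}) the network has a state in $\R^{5N}$. It consists of the $V_k$ and, for each neuron $j$ and each sign, of two variables obeying $\tau^\pm\dot p=-p$ and $\tau^\pm\dot q=p-q$, where $p$ jumps by $1$ when $j$ fires. There are two ways to linearize one period of $\Gamma$. If the spike times follow the perturbation, we get the derivative $P$ of the Poincar\'e return map. If they are frozen, we get a matrix $D$. This is the limit of the Jacobian matrix of the clocked network along stable copies. It is triangular, and:
$$\det(1-D)=(1-e^{-T/\tau^+})^{2N}(1-e^{-T/\tau^-})^{2N}\prod_{k\ \mathrm{silent}}\Big(1-e^{-\int_0^Tg_k}\Big).$$

\begin{proposition}\label{Pdet}
For any profiles, $\zeta'(1)=-\det A$. For $\alpha$ profiles:
\begin{equation}\label{hill}
\zeta(z)=(1-z)\,\frac{\det(1-zP)}{\det(1-zD)}.
\end{equation}
In that case $\Gamma$ is regular if and only if $1$ is not an eigenvalue of $P$, and then $W(\Gamma)=\det(1-D)/|\det(1-P)|$.
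\end{proposition}

\begin{proof}
Since $t_{b-ln}=t_b-lT$, the first column of $A$ is $-H'(1)\one$, and its other columns are those of $H(1)$. The determinant of $H(z)$ is unchanged if its first column is replaced by $H(z)\one$. This column vanishes at $z=1$, so differentiation gives the first claim.

Let $\xi_l$ be the variation of the state shortly before time $lT$, and let $u_l\in\R^n$ be imposed shifts of the next $n$ spikes. There are matrices $B_1,B_2$ such that $\xi_{l+1}=D\xi_l+B_1u_l$, and such that the variation of the $F_a/v_a$ over this period is $B_2\xi_l+H(0)u_l$. Summing over the past gives:
$$H(z)=H(0)+zB_2(1-zD)^{-1}B_1.$$
In the continuous time network the $F_a$ remain zero, so its monodromy matrix is $M=D-B_1H(0)^{-1}B_2$. As $\det H(0)=1$, the two Schur complements give:
$$\det(1-zD)\,\zeta(z)=\det\begin{pmatrix}1-zD&-zB_1\\B_2&H(0)\end{pmatrix}=\det(1-zM).$$
Finally, $M$ fixes the direction of the flow and induces $P$ on the quotient.
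\end{proof}

\textbf{Remark.} Suppose instead that $L_{ab}=0$ for $a-b>K$, as happens for compactly supported profiles. The same proof applies with $\xi_l$ the shifts of the last $K+1$ spikes. Now $D$ is a nilpotent shift. Thus $\zeta(z)=(1-z)\det(1-zP)$, where $P$ is the derivative of the return map acting on the last $K$ inter-spike intervals.

\subsection{Copies are lattice points.}

For $y\in\delta\Z^n$ near $x$ set $d_a^+=V^y_{k_a}(t_a)-\theta$ and $d_a^-=\theta-V^y_{k_a}(t_a-\delta)$.

\begin{proposition}\label{Plat}
Let $\Gamma$ be regular. The following holds for $y\in\delta\Z^n$ in a small enough neighborhood of $x$, and for $\delta$ small enough.
\begin{enumerate}
\item $y$ describes a copy if and only if $d_a^+\ge0$ and $d_a^->0$ for all $a$. In this case $d=\min_{a,\pm}d_a^\pm$ and $|y-x|\le C\delta$. Distinct $y$ give distinct copies.
\item Write $y=\delta m$ and $e=A(m-x/\delta)$. Uniformly for bounded $e$:
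$$d_a^+=\delta v_ae_a+o(\delta),\qquad d_a^-=\delta v_a(1-e_a)+o(\delta).$$
\end{enumerate}
\end{proposition}

\begin{proof}
By transversality and continuity there are $h,c>0$ such that, for all $y$ near $x$, the potential $V^y_{k_a}$ has slope in $[v_a/2,2v_a]$ on $[t_a-h,t_a]$, and each potential is at most $\theta-c$ outside its own such windows. This includes the silent neurons. Now $y$ describes a clocked orbit exactly when, at the ticks of the clock, $V^y$ is at least $\theta$ at the imposed spikes and nowhere else. By monotonicity in the windows this is the stated condition. Then $0\le d_a^\pm\le2v_a\delta$, which gives the formula for $d$. It also gives $|F(y)|=O(\delta)$, hence $|y-x|=O(\delta)$ because $A$ is invertible.

If distinct $y,y'$ arbitrarily close to $x$ described translates of one raster plot, the translation could be chosen to send spike $1$ to a spike $a\in\{2,\dots,n\}$ of the same neuron. In the limit $t_a\in(0,T)$ would be a period of $\Gamma$, which is excluded.

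For item 2, expand $d_a^+=F_a(y)$ at $x$, and note that $d_a^++d_a^-=\delta v_a+o(\delta)$ since $g_k$ and $i_k$ are continuous.
\end{proof}

Copies of $\Gamma$ converge to $\Gamma$. Thus two distinct orbits have no common copy when $\delta$ is small.

\subsection{A theorem about the number of copies.}

\begin{theorem}\label{Tlaw}
Let $\Gamma_1,\dots,\Gamma_q$ be a non resonant family of regular periodic orbits, let $\sigma\ge0$, and let $\delta$ be uniform in $(0,\delta_0)$. As $\delta_0\to0$, the numbers $\nu_{\Gamma_i}(\delta,\sigma)$ converge jointly in law to independent random variables. For each orbit $\Gamma$ of the family the limit is:
\begin{equation}\label{law}
\#\Big\{m\in\Z^n\ \Big|\ \frac{\sigma}{v_a}<[A(m-\xi)]_a<1-\frac{\sigma}{v_a},\ a=1\dots n\Big\},
\end{equation}
with $\xi$ uniform on $\T^n=\R^n/\Z^n$. Moreover:
\begin{equation}\label{mean}
\lim_{\delta_0\to0}\frac1{\delta_0}\int_0^{\delta_0}\nu_\Gamma(\delta,\sigma)\,d\delta=W(\Gamma)\prod_{a=1}^n\Big(1-\frac{2\sigma}{v_a}\Big)_+ .
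\end{equation}
In particular the mean number of stable copies is $W(\Gamma)$.
\end{theorem}

\begin{proof}
Let $x$ be the concatenation of the coordinates of the orbits. If $m$ is an integer vector with $m\cdot x\ne0$, an integration by parts in the variable $1/\delta$ gives:
$$\frac1{\delta_0}\int_0^{\delta_0}e^{2\pi i\,m\cdot x/\delta}\,d\delta=O(\delta_0).$$
Hence $x/\delta$, taken modulo integers, converges in law to the Haar measure of:
\begin{equation}\label{torus}
\T_x=\{\xi\mid m\cdot\xi\in\Z\mbox{ for every integer vector $m$ with }m\cdot x=0\}.
\end{equation}
For a non resonant family this is the full torus, and the blocks belonging to the different orbits are independent.

Fix $\epsilon>0$. By proposition \ref{Plat}, for small $\delta$ the number $\nu_\Gamma(\delta,\sigma)$ lies between two counts (\ref{law}) taken at $\xi=x/\delta$, one with the bounds tightened by $\epsilon$ and one with the bounds relaxed by $\epsilon$. Both counts are bounded and almost everywhere continuous in $\xi$. The integral of each over $\T^n$ is the volume of the corresponding box divided by $|\det A|$. These integrals differ by $O(\epsilon)$. Let $\epsilon\to0$ and use proposition \ref{Pdet}.
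\end{proof}

Instability thus does not exclude an orbit. A large multiplier only makes its copies rare, and a multiplier slightly above $1$ makes them numerous. Conversely, a non resonant orbit with $W(\Gamma)<1$, even a stable one, has no stable copy for a set of time steps of density at least $1-W(\Gamma)$.

Formula (\ref{mean}) also gives the law of the order parameter. Among all copies and all time steps, $d/\delta$ is distributed as the minimum of $n$ independent variables, uniform on the intervals $[0,v_a/2]$.

\subsection{Resonances.}\label{Sres}

Symmetric networks can have resonant orbits, for example synchronous ones. To show that resonance is exceptional we perturb the synapses. Fix $R\in(0,\infty]$ and profiles $\beta_1,\beta_2,\dots$ which vanish beyond $R$ and span a dense subspace of $L^1(0,R)$. For $R=\infty$ one can take $\beta_l(t)=t^le^{-t/\tau}$ with $1/\tau>\kappa$. Fix $\epsilon_l>0$ with $\sum_l\epsilon_l\|\beta_l\|<\infty$. A \textit{random perturbation of range $R$} replaces every profile $\alpha^\pm_{kj}$, including the zero ones and those with $k=j$, by:
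$$\alpha^\pm_{kj}+\sum_l\lambda^\pm_{kjl}\,\beta_l,$$
where the $\lambda^\pm_{kjl}$ are independent and uniform on $[0,\epsilon_l]$. Its size $\sum_l\epsilon_l\|\beta_l\|$ can be as small as we wish. We call \textit{gap} the time between two consecutive distinct spike times of the whole network.

\begin{theorem}\label{Tgen}
\begin{enumerate}
\item For any profiles and almost every $(I_1,\dots,I_N)$, each regular periodic orbit in which no neuron fires twice per period is non resonant.
\item Apply a random perturbation of range $R$ to any network. Almost surely, every finite family of distinct regular periodic orbits whose gaps are shorter than $R/2$ is non resonant.
\end{enumerate}
\end{theorem}

The proof is in appendix \ref{Agen}. With $R=\infty$, theorem \ref{Tlaw} applies almost surely to all regular orbits at once. If the profiles are kept exactly as they are, for instance (\ref{alpha}) with any architecture, we still have the following.

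\begin{theorem}\label{Tall}
Take any network and add a common bias $\eta$ to all the currents. For all but countably many $\eta$, and for every finite family of regular periodic orbits, the time steps at which all orbits of the family have a stable copy form a set of positive lower density.
\end{theorem}

\begin{proof}
Concatenate the vectors $x$ and the maps $F$ of the family, so that $A$ is block diagonal. By the implicit function theorem $x$ is locally a $C^1$ function of $\eta$, and $Ax'=-b$, where:
\begin{equation}\label{bias}
b_a=\frac1{v_a}\int_{t_{a^-}}^{t_a}e^{-\int_s^{t_a}g_{k_a}}ds>0.
\end{equation}
For given labels and a given integer vector $m$, the regular solutions $(\eta,x)$ of $F=0$ with $m\cdot x=0$ and $m\cdot x'\ne0$ are isolated, hence countable. Discard these values of $\eta$, for all labels and all $m$.

For the other values, $m\cdot x=0$ implies $m\cdot x'=0$. Thus $\xi=\epsilon x'$ belongs to the group (\ref{torus}) for every real $\epsilon$. For small $\epsilon>0$ all coordinates of $A(0-\xi)=\epsilon b$ lie in $(0,1)$. By proposition \ref{Plat}, every orbit of the family has a stable copy when $\delta$ is small and $x/\delta$ is close to $\xi$ modulo integers. A neighborhood of $\xi$ in $\T_x$ has positive Haar measure, and we conclude by the convergence in law of $x/\delta$.
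\end{proof}

For such $\eta$, if the continuous time network has infinitely many regular periodic orbits, the number of stable orbits of the clocked network is unbounded as $\delta\to0$.

\section{Examples.}\label{Sex}

\subsection{One neuron with an $\alpha$ profile.}

Take $N=1$, $\tau_L=1$, $I=0$, and a single excitatory profile $G\,t\,\tau^{-2}e^{-t/\tau}$. Under a constant synaptic conductance $g>g_c=\theta/(E^+-\theta)$ the neuron would fire with period:
$$\cT(g)=\frac1{1+g}\log\frac{gE^+}{gE^+-(1+g)\theta}.$$
Fix $g>g_c$ and set $G=g\cT(g)$. The conductance produced by a train of period $T$ is a Riemann sum. As $\tau\to\infty$ it tends to $G/T$, locally uniformly together with its derivative in $T$. The limit of $F$ therefore vanishes at $T=\cT(g)$, with:
$$A=1+g\,\cT'(g)/\cT(g).$$
This expression tends to $-\infty$ as $g\downarrow g_c$ and to $0$ as $g\to\infty$, so it takes every negative value. Given an integer $n_0$, we can thus choose $g$ and a large $\tau$ such that there is a regular orbit with $n=1$ and $-1/(n_0+2)<A<0$.

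This orbit is unstable, because $\zeta(0)=1$, $\zeta(1)=0$ and $\zeta'(1)=-A>0$ force a zero in $(0,1)$. Yet by proposition \ref{Plat} it has at least $n_0$ stable copies for \textit{every} small $\delta$.

\subsection{A chaotic network.}

\begin{theorem}\label{Tchaos}
There are $R<\infty$ and a conductance based network, with profiles supported in $[0,R]$, such that the following holds.
\begin{enumerate}
\item Every network with close enough currents and profiles, still supported in $[0,R]$, satisfies $\sum_\Gamma W(\Gamma)=\infty$, the sum being over its unstable regular periodic orbits.
\item Apply to such a network a small enough random perturbation of range $R$. Almost surely, for every $n_0$, the time steps at which the clocked network has fewer than $n_0$ stable periodic orbits have density zero.
\end{enumerate}
\end{theorem}

The proof is in appendix \ref{Achaos}. It uses reversal potentials far from the threshold. All the stable orbits that it counts are copies of unstable orbits of one chaotic attractor.

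\section{Discussion}\label{Sdisc}

The stability of a clocked orbit says nothing about the stability of the continuous time orbit that it approximates, however small $\delta$ is. This is consistent with the criterion of \citet{CV}, by which errors smaller than $d$ are harmless. On a copy, $d$ is at most about half the increase of a potential during one step, so it never becomes large compared with the discretization error. The instability survives in another form: it governs, through (\ref{mean}), how often the orbit is present when $\delta$ varies.

Several limits should be kept in mind. We count periodic orbits together with their past. We do not estimate their basins, or decide whether they are reached from an empty past. The limit $\delta\to0$ is taken for a fixed family of orbits, and copies close after one turn. Clocked orbits which close after several turns, or whose period grows as $\delta\to0$, are not counted, so we get only lower bounds on the total number of stable orbits.

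Finally, for the exact profiles (\ref{alpha}) we have proved almost sure non resonance only for single orbits in which each neuron fires at most once per period. For the others, (\ref{mean}) remains conditional and theorem \ref{Tall} is what we can prove. We do not know whether random weights and currents suffice in a fully connected network.

\appendix
\section{Appendix.}

\subsection{Proof of theorem \ref{Tgen}.}\label{Agen}

Consider a finite family of distinct regular orbits with gaps shorter than $R/2$. Concatenate their vectors $x$ and their maps $F$. The index $a$ now runs over the $n$ spikes obtained by taking one period of each orbit. Let $r$ be the dimension over $\Q$ of the span of the coordinates of $x$. The past seen from spike $a$ is recorded by the indicator function $\pi_a$ of the set:
$$\{(u,k_a,j)\mid 0<u<R,\ \mbox{neuron $j$ fires at time $t_a-u$ in the orbit of $a$}\}.$$
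We call $u$ a \textit{lag}. Let $\rho$ be the rank of the $n$ functions $\pi_a$.

\begin{lemma}\label{Lrank}
The vectors $\partial F/\partial\lambda^\pm_{kjl}$ span a space of dimension at least $\rho$.
\end{lemma}

\begin{proof}
Let $c\in\R^n$ be orthogonal to all of them. In each orbit extend $c$ periodically, and define:
$$\chi_k(s)=c_a\,e^{-\int_s^{t_a}g_k}\qquad\mbox{for }k_a=k,\ s\in(t_{a^-},t_a],$$
with $\chi_k=0$ if $k$ is silent. The derivative $\partial/\partial\lambda^+_{kjl}-\partial/\partial\lambda^-_{kjl}$ leaves $g_k$ unchanged and adds $(E^+-E^-)\sum_{k_b=j}\beta_l(s-t_b)$ to $i_k$. Apply it to $c\cdot F$ and unfold the periodic sum. This gives:
$$\int_0^R\beta_l(u)\sum_{b:\,k_b=j}\chi_k(t_b+u)\,du=0,$$
where $b$ now runs over the $n$ spikes and $\chi_k$ is taken in the orbit of $b$. By density of the $\beta_l$, the sum vanishes for almost every $u\in(0,R)$. It is piecewise continuous, so its jumps vanish. The jump of $\chi_{k_a}$ at $t_a$ is:
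$$\tilde c_a=c_{a^+}\,e^{-\int_{t_a}^{t_{a^+}}g_{k_a}}-c_a,$$
and the jump of the sum at $u$ is $\sum_a\tilde c_a\pi_a(u,k,j)$. Hence $\sum_a\tilde c_a\pi_a=0$. The linear map $c\mapsto\tilde c$ is injective: if $c\neq0$ and $|c_a|$ is maximal, then $\tilde c_a\neq0$ because $g_k>0$. Therefore the possible $c$ form a space of dimension at most $n-\rho$.
\end{proof}

We do not need $\rho=n$. It is enough that coincidences between lags lower $r$ more than they lower $\rho$.

\begin{lemma}\label{Lgap}
Either $r=n$ or $\rho>r$.
\end{lemma}

\begin{proof}
Let $\ell_a$ be the gap which ends at $t_a$, and let $Q$ be the set of values of the $\ell_a$. It has the same rational span as the coordinates of $x$, so $|Q|\ge r$. For each $\ell\in Q$ choose a spike $a(\ell)$ with gap $\ell$. The smallest lag in $\pi_a$ is $\ell_a$. Hence the $\pi_{a(\ell)}$ are independent, and $\rho\ge|Q|\ge r$.

Assume $\rho=r$. Then $Q$ is independent over $\Q$, and the $\pi_{a(\ell)}$ span all the $\pi_a$. Every lag in $\pi_a$ other than $\ell_a$ is a sum of at least two gaps, so it is not in $Q$. Write $\pi_a=\sum_\ell\mu_\ell\pi_{a(\ell)}$. Looking at a lag $\ell\in Q$ different from $\ell_a$ gives $\mu_\ell=0$. Since the functions are indicators, $\pi_a=\pi_{a(\ell_a)}$.

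Thus $\ell_a=\ell_b$ implies $\pi_a=\pi_b$, and in particular $k_a=k_b$. This excludes simultaneous spikes. The second smallest lag in $\pi_a$ is then $\ell_a+\ell_{a-1}<R$, so $\ell_a=\ell_b$ also implies $\ell_{a-1}=\ell_{b-1}$. By induction $a$ and $b$ have the same entire past. The orbits are distinct and are taken with their least periods, so $a=b$. Hence $r=|Q|=n$.
\end{proof}

\begin{proof}[Proof of theorem \ref{Tgen}]
Suppose that the family is resonant, so that $r<n$. The integer vectors orthogonal to $x$ span a space of dimension $n-r$. By the two lemmas, the vectors $\partial x/\partial\lambda=-(\partial_yF)^{-1}\partial F/\partial\lambda$ span a space of dimension greater than $r$. Hence there are an integer vector $m$ and one coefficient $\lambda=\lambda^\pm_{kjl}$ such that:
\begin{equation}\label{bad}
F(x)=0,\qquad\det\partial_yF(x)\ne0,\qquad m\cdot x=0,\qquad m\cdot\frac{\partial x}{\partial\lambda}\ne0.
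\end{equation}
There are countably many choices for the labels, for $m$ and for the index of $\lambda$. Fix one. The event that (\ref{bad}) has a solution is the projection of a $\sigma$-compact set, so it is measurable. When all other coefficients are fixed, the solutions $(\lambda,x)$ are isolated, hence countable. By Fubini's theorem the event has probability zero. This proves item 2.

For item 1, use the currents as parameters. Each $F_a$ depends on the single current $I_{k_a}$, with the positive derivative $v_ab_a$ of (\ref{bias}), and the $k_a$ are distinct. So $\partial F/\partial I$ has rank $n>r$, and the same argument applies.
\end{proof}

\subsection{Proof of theorem \ref{Tchaos}.}\label{Achaos}

The network computes with inter-spike intervals, in the spirit of \citet{Ma}. The divergence in step 4 is the classical sum rule for hyperbolic attractors \citep{Bo}. We prove it directly because our map need not be invertible.

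We take $\tau_L=\theta=1$ and $I_k=0$. The neurons fire in turn, $k_a\equiv a \pmod N$, with $t_a-t_{a-1}=1+s_a$ and $s_a$ small. A \textit{cycle} consists of one spike of each of the neurons $1,\dots,N$.

\medskip\noindent\textbf{Step 1. A recurrence.}
The map $f(z)=z^2(2-|z|^2)$ of $\mathbb C=\R^2$ doubles the angle on the unit circle, and the differential of $|f|$ vanishes there. Like all real polynomials, its two components are linear combinations of powers $\mu_i(z)^{p_i}$ of linear forms, $i=1\dots n_1$. We include the two coordinates among the forms. Set $N=2n_1+2$. For a small $c>0$, one cycle starting from $(s_{-1},s_0)=cz$ is:
$$s_{2i-1}=c\,\mu_i(z),\qquad s_{2i}=\psi_i(s_{2i-1}),\qquad (s_{N-1},s_N)=cf(z).$$
Here $\psi_i(s)=c^2(s/c)^{p_i}$ on the range corresponding to $|z|\le2$, extended smoothly with $|\psi_i'|\le1/2$. The last two intervals are computed as linear combinations of the $s_{2i}$. We choose $c$ so that $|s_a|<1/(30N)$ when $|z|=1$.

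Each rule is either linear in $s_{a-1},\dots,s_{a-N+2}$ or of the form $s_a=\psi(s_{a-1})$. In both cases it is equivalent, with $k=k_a$, to:
$$Y_a:=\sum_{l=1}^{N-1}h_{kl}(s_a+\dots+s_{a-l+1})=0,\qquad\mbox{where }\frac{\partial Y_a}{\partial s_a}>0.$$
In the first case take linear $h_{kl}$, the partial sums being a basis of the linear forms. In the second take $Y_a=s_a-\psi\circ(\mathrm{id}+\psi)^{-1}(s_a+s_{a-1})$, whose derivative in $s_a$ is $1/(1+\psi')$.

\medskip\noindent\textbf{Step 2. A network.}
We first use current based synapses, with $g_k=1$. Take smooth functions $w,\tilde w$ with values in $[0,1]$ and support in $(-1/2,1/2)$, such that $w=1$ exactly on $[-0.1,0.1]$ and $\tilde w=1$ on $[-0.3,0.3]$. For $l=1\dots N-1$ and a small $\varepsilon>0$ define:
$$U_{k,k-l}(l+s)=1_{\{l=1\}}w(s)+\varepsilon\,\tilde w(s)h_{kl}(s).$$
Let $U_{kk}\le0$ be smooth on $[0,\infty)$, equal to $-e^{-t}$ on $[0,1]$ and zero beyond $2$. A spike of $j$ injects into $k$ the current $U_{kj}'+U_{kj}$ for $t>0$. This current is smooth and supported in $(0,R)$, with $R=N$.

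Set $S_k(t)=\sum_{k_b\ne k}U_{kk_b}(t-t_b)$ and $r_a=S_{k_a}(t_a)-1=\varepsilon Y_a$. For $k=k_a$ and $t\in(t_{a-N},t_a]$ the potential is:
$$V_k(t)=S_k(t)+U_{kk}(t-t_{a-N})-r_{a-N}\,e^{-(t-t_{a-N})},$$
so the threshold equation reads:
\begin{equation}\label{res}
r_a=e^{-(t_a-t_{a-N})}\,r_{a-N}.
\end{equation}
The solutions of step 1 with $|z|=1$ satisfy it, with $r_a=0$ and $v_a=\varepsilon\,\partial Y_a/\partial s_a>0$. There is no other crossing if $\varepsilon$ is small. Indeed, during one unit of time after a spike, $V_k\le1+O(\varepsilon)-1/e$. Afterwards $V_k\le S_k$. Writing $t=t_{a-1}+1+s$, we have $S_k\le w(s)+O(\varepsilon)<1$ for $s\le-0.2$, and $S_k<1$ for $-0.2\le s<s_a$ because $Y_a$ is increasing in $s_a$.

Now write each synaptic current as a difference $b^+-b^-$ of smooth non negative functions supported in $(0,R)$. Take $E^\pm=\pm E$ and $\alpha^\pm=b^\pm/E$. This conductance based network has the same $i_k$, and $g_k=1+O(1/E)$. For large $E$ it is a small perturbation of the current based one. It is the network of the theorem.

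\medskip\noindent\textbf{Step 3. The return map.}
For all nearby networks with profiles supported in $[0,R]$, the function $F_a$ depends only on $s_a$ and the preceding $K=3N$ intervals. It is $C^2$, since the spike times are distinct, and it depends continuously on the network in the $C^1$ topology. Let $\cC\subset\R^K$ be the embedded circle formed by three consecutive cycles of step 1 starting from $|z|=1$. Solving the threshold equations for one cycle defines a $C^2$ map $\Phi$ near $\cC$. By compactness, transversality and the absence of other crossings persist near $\cC$. Periodic orbits of $\Phi$ near $\cC$ are thus transversal periodic orbits of the network, and their gaps are shorter than $R/2$.

For the current based network, $\Phi$ doubles the angle on $\cC$. Linearize along $\cC$. By (\ref{res}) the variations of the $r_a$ are $O(2^{-m})$ after $m$ cycles. The intervals of a cycle are smooth functions of the preceding $z$ and of the $r_a$ of that cycle. Since the differential of $|f|$ vanishes, the variation of $|z|$ is also $O(2^{-m})$. Hence $\Phi^m$ contracts the normal bundle of $\cC$ by a factor $O(2^{-m})$.

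Choose tubular coordinates $(\phi,y)\in\T\times\R^{K-1}$, where $\T=\R/\Z$, and a large iterate $\Psi=\Phi^q=(\Psi_1,\Psi_2)$. On $\cC$ we have $\partial_\phi\Psi_1=2^q$ and $\partial_\phi\Psi_2=0$, and $\partial_y\Psi_2$ is small. Rescale $y$ to make $\partial_y\Psi_1$ small too. Then, for a small closed ball $B$ centered at $0$, of radius at most $1$, the map $\Psi$ sends $\T\times B$ into its interior, has degree $2^q$, and satisfies:
\begin{equation}\label{cone}
\partial_\phi\Psi_1>8,\qquad\|\partial_y\Psi_1\|,\ \|\partial_\phi\Psi_2\|,\ \|\partial_y\Psi_2\|<\tfrac1{10}.
\end{equation}
These properties persist for all close enough networks. We fix one of them.

\medskip\noindent\textbf{Step 4. The weights have an infinite sum.}
Lift $\Psi$ to $\R\times B$. By (\ref{cone}) the cone $|\Delta y|\le|\Delta\phi|$ is invariant. At each step $|\Delta\phi|$ is multiplied by at least $7$ inside the cone, and $|\Delta y|$ is divided by at least $5$ outside it. This holds for tangent vectors and, by convexity, for differences of points. The derivative of $\Psi$ also contracts the slopes $\Delta y/\Delta\phi$ in the cone by a factor less than $1/2$.

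Fix $p\ge1$ and write $\Psi^p=(\Psi^p_1,\Psi^p_2)$. The function $\phi\mapsto\Psi_1^p(\phi,y)-\phi$ is strictly increasing and gains $2^{qp}-1$ over one turn. Let $\phi_j(y)$ be the point where it equals $j\in\Z$. Brouwer's theorem, applied to $y\mapsto\Psi^p_2(\phi_j(y),y)$, gives distinct fixed points $z_j$ of $\Psi^p$ in $\T\times B$, for $0\le j<2^{qp}-1$. At $z_j$ the derivative of $\Psi^p$ has an eigenvector in the cone, with eigenvalue $\Lambda_j\ge7^p$. On the quotient by this direction and its images, each step has norm at most $1/5$. So the other eigenvalues have modulus less than $1$.

The intervals $X_j=[\phi_j(0),\phi_{j+1}(0)]$ have total length $1$. For $\phi\in X_j$ compare the orbits of $(\phi,0)$ and $z_j$. Their differences satisfy $|\Delta y_0|\le1$ and $|\Delta\phi_p-\Delta\phi_0|\le1$. By the cone property $|\Delta\phi_0|\le1$, and so $|\Delta\phi_p|\le2$. The differences decrease geometrically until they enter the cone and increase geometrically afterwards. Their sum over the $p$ steps is therefore bounded independently of $p$. Since $\Psi$ is $C^2$ and slopes are contracted, the same is true for the differences between the slopes of the images of $\partial_\phi$ and of the eigenvector. Hence $\partial_\phi\Psi_1^p(\phi,0)\ge\Lambda_j/C$. The mean value theorem gives $|X_j|\le2C/\Lambda_j$, and thus $\sum_j\Lambda_j^{-1}\ge1/(2C)$ for every $p$.

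Let $\Gamma$ run over the periodic orbits through all these points. Each has one multiplier of modulus $\Lambda_\Gamma\ge7^{1/q}$, and the others have modulus less than $1$. An orbit of $p'$ cycles contributes at most $p'$ fixed points of $\Psi^p$, and only when $qp=lp'$ for an integer $l$. Therefore:
$$\infty=\sum_p\frac1{qp}\sum_j\Lambda_j^{-1}\le\sum_\Gamma\sum_{l\ge1}\frac{\Lambda_\Gamma^{-l}}{l}\le C'\sum_\Gamma\Lambda_\Gamma^{-1}.$$
By the remark after proposition \ref{Pdet}, each $\Gamma$ is regular and unstable, and $W(\Gamma)=1/|\det(1-P)|\ge2^{-K}\Lambda_\Gamma^{-1}$. This proves item 1.

\medskip\noindent\textbf{Step 5. From weights to probabilities.}
We claim that the count (\ref{law}), with $\sigma=0$, is bounded by a constant $C_0$ common to all these orbits. The difference of two counted points defines integer shifts $u_a$ of the spike times, with $u_1=0$, with periodic increments $u_a-u_{a-1}$, and with:
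\begin{equation}\label{forced}
\Big|\sum_bL_{ab}u_b\Big|<1\qquad\mbox{for all }a.
\end{equation}
The increments thus solve the linearized recurrence with a forcing smaller than $1$. Sample them every $q$ cycles in the coordinates $(\phi,y)$, and call $M_1,M_2$ the largest sizes of the two components. By (\ref{cone}):
$$8M_1\le M_1+\tfrac1{10}M_2+C,\qquad M_2\le\tfrac1{10}(M_1+M_2)+C,$$
with $C$ independent of $\Gamma$. So the $K$ integer increments at a given sampling time take a bounded number of values. If they all vanish, then (\ref{forced}), with $L_{aa}=1$ and $\sum_bL_{ab}=0$, forces the next increment to vanish, and so on. The two points are then equal. This proves the claim.

After a small random perturbation of range $R$, theorem \ref{Tgen} shows that almost surely all finite families of these orbits are non resonant. By theorem \ref{Tlaw} their limiting numbers of stable copies are independent, with means $W(\Gamma)$. By the claim each is non zero with probability at least $W(\Gamma)/C_0$, and these probabilities have an infinite sum. Given $n_0$ and $\epsilon>0$, the second Borel--Cantelli lemma provides a finite family in which at least $n_0$ orbits have a stable copy with limiting probability greater than $1-\epsilon$. These copies are distinct for small $\delta$. Since $\epsilon$ is arbitrary, item 2 follows. \qed

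\end{document}
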